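\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title[Recovery from One Perturbed Projection]{Approximate and Exact Tomographic Recovery from One Randomly Perturbed Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study total variation (TV) minimization on a grid of $d^D$ voxels, $D\in\{2,3\}$, from projections whose nonzero matrix entries are known, independent and uniform on $[1-\veps,1+\veps]$, $\veps\le1/2$. Without this perturbation, no fixed set of rational directions determines the $[0,1]$-valued images with TV at most $d^{D-1}$, even approximately. We prove that with it, a single projection does: with high probability, linear programming recovers all these images with mean absolute error $O((\veps^{-1}+\log^{3/4}d)/\sqrt d)$ once $\veps\sqrt d$ is large. For an axis-parallel projection no decoder does better, up to a constant in 2D and up to the logarithmic factor in 3D. For fixed $\veps$ and large $d$, one diagonal projection gives \emph{exact} recovery of all bodies that are constant on the cells of a rectangular grid of mesh at least $d^{19/20}$, unless two corners of opposite type lie near a common ray. Their gradient sparsity can exceed the number of measurements by a power of $d$. For edges of arbitrary shape, $O_\veps(L\log^{3/2}d)$ projections give exact and stable recovery if, in half of the projections, the ray through each edge voxel contains at most $L$ edge voxels.
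\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview, Motivation}
A solid body made of a few homogeneous materials is described by an image $u$ with sparse gradient. The standard way to recover it from tomographic data $b=Au$ is the linear program
\begin{equation}\label{eq:LP}
\min_{\hat u}\ \TV(\hat u)\qquad\text{s.t.}\quad A\hat u=b,
\end{equation}
with or without the constraint $\hat u\ge0$. Deni\c{t}iu, Petra, Schn\"orr and Schn\"orr \cite{DPSS} asked for sampling rates of \eqref{eq:LP} when there are very few projections. They showed that the guarantees based on the restricted isometry property (RIP) \cite{NW} are of little use for their matrices. Instead they derived, from the cosparse analysis model, a number of measurements roughly proportional to the gradient sparsity. That bound concerns $\ell_0$-uniqueness, and it rests on an independence assumption which tomographic matrices violate.

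The same paper tests \emph{perturbed} matrices, in which every entry $1$ is replaced by a uniform random number from $(0.9,1.1)$. Perturbation is known to help $\ell_1$-recovery of sparse images \cite{PS}. For TV minimization, the experiments of \cite{DPSS} showed no significant advantage. Nor does perturbation restore the RIP: for a fixed number of projections, a cube of bounded size contains more voxels than there are rays meeting it, so it supports a nullspace vector.

We show that at high resolution the advantage is nevertheless decisive. Moving a large inclusion along the rays does not change an unperturbed projection, whereas it changes a typical perturbed ray sum by about $\veps\sqrt d$. The program \eqref{eq:LP} extracts this depth information uniformly over all images, and a single projection becomes enough.

\subsection{Related Work and Contribution}
TV recovery is well understood for matrices satisfying a wavelet RIP \cite{NW} and for dense Gaussian or subgaussian matrices \cite{CX,KKS}. For few-view tomography the evidence is mainly numerical \cite{DPSS,JKL}. The guarantee of \cite{AFST} for the Radon transform uses a number of \emph{angles} proportional, up to logarithms, to the wavelet sparsity. Holler and Wirth \cite{HW} proved exact recovery of certain rectilinear images by anisotropic TV from low Fourier coefficients.

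One randomly weighted projection is also the measurement model of snapshot compressive imaging. Jalali and Yuan \cite{JY} proved that compressible signals can be approximately recovered from such a snapshot with Gaussian masks; see \cite{ZJ} for other masks. Their decoders search over, or project onto, the codebook of a compression code. We know of no earlier recovery guarantee for \eqref{eq:LP} in this model.

Our results hold with high probability for known weights uniform on $[1-\veps,1+\veps]$, $0<\veps\le1/2$, in dimensions $D=2,3$.
\begin{enumerate}
\item \emph{One projection suffices for approximate recovery} (Theorem~\ref{thm:approx}). If $\veps\sqrt d$ is large, then \eqref{eq:LP} recovers every $u$ with $\TV(u)\le d^{D-1}$ up to a mean absolute error $O((\veps^{-1}+\log^{3/4}d)/\sqrt d)$.
\item \emph{This rate is sharp} (Theorem~\ref{thm:lower}). For one axis-parallel projection in 2D it is the order of the minimax error over all decoders, logarithm included. In both dimensions, that minimax error tends to zero if and only if $\veps\sqrt d\to\infty$.
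\item \emph{One projection suffices for exact recovery of rectilinear bodies} (Theorem~\ref{thm:exact}). Here the direction is diagonal, $\veps$ is fixed, $d$ is large, the mesh is at least $d^{19/20}$, and corners of opposite type must not lie near a common ray.
\item \emph{Exact and stable recovery for edges of arbitrary shape} (Theorem~\ref{thm:stable}). It suffices to take $O(L(\veps^{-2}\log d+\log^{3/2}d))$ projections, where $L$ bounds the number of edge voxels on half of the rays through each edge voxel.
\end{enumerate}
The use of symmetrization and contraction to bound a random matrix from below is standard; see \cite{PV,Men}, and \cite{KKS} for TV. The exponent $3/4$ comes from the work of Leighton and Shor \cite{LS}, in the form given by Ding and Wirth \cite{DW}. What adapts these tools to tomography is a mixed norm along the rays, a pairing of adjacent rays that turns the unperturbed matrix into a gradient term, and a sign argument at corners.

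\subsection{Organization}
Section~\ref{sec:matrices} proves the inequality that replaces the RIP. Section~\ref{sec:sparse} derives the error bounds. Section~\ref{sec:exact} treats exact recovery from one projection. Section~\ref{sec:phase} contains the lower bounds and a discussion.

\subsection{Basic Notation}
Let $[d]=\{1,\dots,d\}$ with $d\ge3$, $V=[d]^D$, $n=d^D$ and
\[
\lambda=(\log d)^{3/4}.
\]
The gradient $\nabla v$ lists the differences of $v\in\R^V$ along the edges of the grid graph on $V$, and $\TV(v)=\|\nabla v\|_1$. For $X\subset V$, the vector $v_X$ equals $v$ on $X$ and zero elsewhere. The letters $c,C$ denote positive absolute constants.

We write $\TV_0(v)$ for the total variation on $\Z^D$ of the extension of $v$ by zero, and $\|g\|_G=\sup\{\la g,v\ra:\TV_0(v)\le1\}$ for the dual norm. We will use
\begin{equation}\label{eq:basic}
\TV_0(v)\le2\TV(v)+\frac{2D}{d}\|v\|_1,\qquad \|v\|_2\le\TV_0(v).
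\end{equation}
The first bound follows on each grid line from $|f_1|+|f_d|\le\TV(f)+2\min_j|f_j|$. For the second in 2D, bound $|v(x)|^2$ by the product of the variations of the row and the column of $x$, and sum over $x$. In 3D, sum the planar bound over slices.

\section{Properties of Perturbed Sensing Matrices}\label{sec:matrices}

\subsection{Imaging Set-Up}
A \emph{projection} is given, after a permutation of the coordinates, by a map $\gamma:\Z\to\Z^{D-1}$ with $\|\gamma(t+1)-\gamma(t)\|_\infty\le1$. Its \emph{rays} are
\[
\rho_y=\{(t,y+\gamma(t)):t\in\Z\}\cap V,\qquad y\in\Z^{D-1}.
\]
This covers digital lines in every direction, in particular axis-parallel and diagonal lines. The nonempty rays partition $V$. Each has at most $d$ voxels, and their number lies between $d^{D-1}$ and $(2d)^{D-1}$.

Fix any $N\ge1$ projections, with $m$ nonempty rays in total; rays of different projections count as different. The perturbed matrix $A\in\R^{m\times n}$ is defined by
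\[
(Au)_\rho=\sum_{x\in\rho}(1+\veps\xi_{\rho,x})\,u(x),\qquad 0<\veps\le\tfrac12,
\]
with independent $\xi_{\rho,x}$ uniform on $[-1,1]$. The experiments of \cite{DPSS} use $\veps=0.1$.

\begin{definition}
The \emph{ray norm} of $v\in\R^V$ is $\|v\|_*=N^{-1}\sum_\rho\|v_\rho\|_2$.
\end{definition}

If every ray has at most $q$ voxels in $X$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\|v_X\|_1\le\sqrt q\,\|v\|_*,\qquad\text{in particular}\quad\|v\|_1\le\sqrt d\,\|v\|_*.
\end{equation}

\subsection{Random Fields}
A uniform variable on $[-1,1]$ is a $1$-Lipschitz function of a standard Gaussian. Hence Gaussian concentration \cite[Thm.~5.6]{BLM} shows that every $a$-Lipschitz function $F$ of $\xi$, for the Euclidean norm, satisfies
\begin{equation}\label{eq:conc}
\mathbb P(F>\E F+at)\le e^{-t^2/2}.
\end{equation}

\begin{theorem}[{\cite[Thm.~1.6, Prop.~2.2 and (11)]{DW}}]\label{thm:DW}
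Let $\zeta$ be a field of independent standard Gaussians on $[q]^2$, $q\ge3$, and let $\partial F$ be the edge boundary of $F$ in $\Z^2$. Then
\[
c(\log q)^{3/4}\le\E\max_{\emptyset\ne F\subset[q]^2}\frac{|\sum_{x\in F}\zeta_x|}{|\partial F|}\le C(\log q)^{3/4}.
\]
\end{theorem}

The maximum is attained on a connected set, which is the case treated in \cite{DW}. By the coarea formula it equals $\|\zeta\|_G$.

\begin{lemma}\label{lem:field}
If the entries of $g\in\R^V$ are independent, each a sum of $N$ independent uniform variables on $[-1,1]$, then $\E\|g\|_G\le C\sqrt N\lambda$.
\end{lemma}

\begin{proof}
By convexity, the expectation does not decrease if the uniform variables are replaced by random signs, and these in turn by $\sqrt{\pi/2}$ times standard Gaussians. It remains to show $\E\|\zeta\|_G\le C\lambda$ for a standard Gaussian field on $V$. For $D=2$ this is Theorem~\ref{thm:DW}. For $D=3$, the norm is at most the largest planar norm of the $d$ slices of $\zeta$. Each of these is $1$-Lipschitz by \eqref{eq:basic}, so their maximum has expectation at most $C\lambda+\sqrt{2\log d}$.
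\end{proof}

\subsection{A Substitute for the RIP}
Let $e$ be the first unit vector of $\Z^{D-1}$. In each projection, form the pairs $\pi=(\rho_y,\rho_{y+e})$ with $y_1$ even, and put
\[
Y_\pi(v)=(Av)_{\rho_{y+e}}-(Av)_{\rho_y},
\]
where an empty ray contributes zero. With independent random signs $\sigma_\pi$, independent of $\xi$, define the field $g$ by
\begin{equation}\label{eq:g}
\la g,v\ra=\sum_\pi\sigma_\pi Y_\pi(v).
\end{equation}
For a bounded deterministic set $T\subset\R^V$ containing $0$, let
\[
W_T=\sup_{v\in T}\sum_\pi\big(\E|Y_\pi(v)|-|Y_\pi(v)|\big)\ge0.
\]

\begin{lemma}\label{lem:sym}
The following hold.
\begin{enumerate}
\item[(a)] $\frac15\veps N\|v\|_*\le\|Av\|_1+W_T$ for all $v\in T$.
\item[(b)] $\E W_T\le2\,\E\sup_{v\in T}\la g,v\ra$.
\item[(c)] $\E\|g\|_G\le C\big(\min\{N,\sqrt{N\log d}\}+\veps\sqrt N\lambda\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\pi=(\rho,\rho')$ write $Y_\pi(v)=a+\veps X$, with $a$ deterministic and $X$ a weighted sum of the $\xi_{\rho,x},\xi_{\rho',x}$. Since $X$ is symmetric, $\E|a+\veps X|\ge\veps\E|X|$. Since $\E X^4\le3(\E X^2)^2$, H\"older's inequality gives
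\[
\E|X|\ge\sqrt{\E X^2/3}=\tfrac13\|v_{\rho\cup\rho'}\|_2\ge\tfrac15\big(\|v_\rho\|_2+\|v_{\rho'}\|_2\big).
\]
Sum over $\pi$ and use $\sum_\pi|Y_\pi(v)|\le\|Av\|_1$.

(b) The processes $Y_\pi$ are independent. Symmetrization bounds $\E W_T$ by $2\E\sup_T\sum_\pi\sigma_\pi|Y_\pi(v)|$. The contraction principle \cite[Thm.~11.6]{BLM} says that applying a $1$-Lipschitz function vanishing at $0$ to the coefficients of a Rademacher process does not increase its expected supremum. Used conditionally on $\xi$, it removes the absolute values.

(c) The deterministic part of $Y_\pi(v)$ is the sum over $t$ of the differences of $v$, extended by zero, between the adjacent points $(t,y+e+\gamma(t))$ and $(t,y+\gamma(t))$. Each edge of $\Z^D$ occurs in at most one pair per projection. So these parts contribute to \eqref{eq:g} a combination of edge differences in which each coefficient is a sum of at most $N$ independent signs. Only $O(n)$ edges meet $V$, so the largest relevant coefficient has expected modulus at most $C\min\{N,\sqrt{N\log d}\}$. The rest of $g$ is $\veps$ times a field as in Lemma~\ref{lem:field}.
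\end{proof}

\begin{theorem}\label{thm:key}
There is an absolute constant $C_0$ such that the following holds. Let
\begin{equation}\label{eq:K}
K=C_0\Big(\frac1\veps\min\Big\{1,\sqrt{\frac{\log d}{N}}\Big\}+\frac{\lambda}{\sqrt N}\Big)
\end{equation}
and assume $K\le\sqrt d$. Then, with probability at least $1-1/d$,
\begin{equation}\label{eq:key}
\|v\|_*\le\frac{10}{\veps N}\|Av\|_1+K\TV(v)\qquad\text{for all }v\in\R^V.
\end{equation}
\end{theorem}

\begin{proof}
Take $T=\{\TV_0\le1\}$. On $T$ we have $\sum_\rho\|v_\rho\|_2^2=N\|v\|_2^2\le N$ by \eqref{eq:basic}, so $W_T$ is an $\veps\sqrt N$-Lipschitz function of $\xi$. By \eqref{eq:conc} and Lemma~\ref{lem:sym}(b),(c), with probability at least $1-1/d$,
\[
W_T\le2\E\|g\|_G+\veps\sqrt{2N\log d}\le\veps NK/60
\]
if $C_0$ is large. By Lemma~\ref{lem:sym}(a) and homogeneity, every $v$ then satisfies
\[
\|v\|_*\le\frac5{\veps N}\|Av\|_1+\frac K{12}\TV_0(v).
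\]
By \eqref{eq:basic} and \eqref{eq:CS}, $\TV_0(v)\le2\TV(v)+6d^{-1/2}\|v\|_*$. As $K\le\sqrt d$, the last term can be absorbed into the left-hand side.
\end{proof}

\section{Sparsity and TV-Based Reconstruction}\label{sec:sparse}

We allow noisy data $b$ with $\|Au-b\|_1\le\eta$. A \emph{reconstruction} of $u$ is any $\hat u$ with
\[
\|A\hat u-b\|_1\le\eta,\qquad\TV(\hat u)\le\TV(u).
\]
Every minimizer of $\TV$ under the first constraint is a reconstruction. If $u\ge0$, this remains true when $\hat u\ge0$ is imposed as well. For $\eta=0$ these are the two versions of \eqref{eq:LP}.

\subsection{Images of Bounded Variation}

\begin{theorem}\label{thm:approx}
Let $N\ge1$ and $K\le\sqrt d$. With probability at least $1-1/d$, every $u\in\R^V$ and every reconstruction $\hat u$ of $u$ satisfy
\begin{equation}\label{eq:approx}
\frac{\|\hat u-u\|_1}{\sqrt d}\le\|\hat u-u\|_*\le2K\TV(u)+\frac{20\eta}{\veps N}.
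\end{equation}
In particular, for one projection and exact data,
\[
\frac{\|\hat u-u\|_1}{n}\le C\,\frac{\veps^{-1}+\log^{3/4}d}{\sqrt d}\cdot\frac{\TV(u)}{d^{D-1}}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:CS} and \eqref{eq:key} to $v=\hat u-u$, for which $\TV(v)\le2\TV(u)$ and $\|Av\|_1\le2\eta$.
\end{proof}

\begin{remark}
The ray norm says more than the mean error. Let $N=1$, $\eta=0$, and let $u$ be integer-valued with $\TV(u)\le Md^{D-1}$. By \eqref{eq:approx} and Markov's inequality, on all but a fraction $\theta$ of the rays, rounding $\hat u$ gives the wrong material at no more than $(4KM/\theta)^2$ voxels. For fixed $\veps,M,\theta$ this is $O(\log^{3/2}d)$ voxels per ray.
\end{remark}

\subsection{Images with Sparse Gradient}

\begin{definition}
Let $S$ be a set of grid edges and $X$ the set of their endpoints. We say that $S$ has \emph{load at most $L$} if, for every $x\in X$, at least half of the $N$ rays through $x$ contain at most $L$ voxels of $X$.
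\end{definition}

\begin{theorem}\label{thm:stable}
Let $L\ge1$ and $N\ge CL(\veps^{-2}\log d+\log^{3/2}d)$. With probability at least $1-1/d$, every $u$, every reconstruction $\hat u$ and every $S$ of load at most $L$ satisfy
\[
\TV(\hat u-u)+\sqrt L\,\|\hat u-u\|_*\le C\Big(\|(\nabla u)_{S^c}\|_1+\frac{\sqrt L\,\eta}{\veps N}\Big).
\]
In particular, every $u$ whose gradient support has load at most $L$ is the unique solution of \eqref{eq:LP}.
\end{theorem}

\begin{proof}
The assumption gives $K\sqrt L\le1/48$. Put $v=\hat u-u$. Summing over the rays with at most $L$ voxels in $X$ gives $\|v_X\|_1\le2\sqrt L\|v\|_*$. Hence $\|(\nabla v)_S\|_1\le12\sqrt L\|v\|_*$. From $\TV(\hat u)\le\TV(u)$ and \eqref{eq:key},
\[
\TV(v)\le2\|(\nabla v)_S\|_1+2\|(\nabla u)_{S^c}\|_1
\le\tfrac12\TV(v)+\frac{480\sqrt L\,\eta}{\veps N}+2\|(\nabla u)_{S^c}\|_1.
\]
This bounds $\TV(v)$, and \eqref{eq:key} then bounds $\|v\|_*$.
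\end{proof}

The ellipsoid phantoms of \cite{DPSS}, overlaps included, are covered by the next statement.

\begin{corollary}\label{cor:convex}
Fix $u$ and $M\ge1$ convex subsets of $\R^D$. Suppose that every grid edge on which $u$ jumps has exactly one endpoint in one of these sets. Take $N\ge C\veps^{-2}M\log^{5/2}d$ projections $\gamma(t)=\lfloor t\theta\rfloor$, with independent slopes $\theta$ uniform on $[-1,1]^{D-1}$. Then $u$ is the unique solution of \eqref{eq:LP} with probability at least $1-2/d$.
\end{corollary}

\begin{proof}
Each grid line carries at most $2M$ jumps. So the set $X$ of their endpoints has at most $CMR^{D-1}$ voxels in a cube of side $R$. A voxel $y\ne x$ lies on the ray through $x$ with probability at most $\|y-x\|_\infty^{1-D}$. Summing over dyadic shells, this ray contains at most $CM\log d$ voxels of $X$ in expectation. By Markov's inequality it contains at most $L=4CM\log d$ with probability at least $3/4$. By Hoeffding's inequality, the load is at most $L$ with probability at least $1-ne^{-N/8}\ge1-1/d$. Apply Theorem~\ref{thm:stable}.
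\end{proof}

\section{Co-Sparsity and Exact Recovery from One Projection}\label{sec:exact}

In this section $N=1$, and the rays are parallel to $\mathbf 1=(1,\dots,1)$. Put
\[
h=d^{19/20},\qquad\Delta=d^{4/5},\qquad r=\lceil d^{3/50}\rceil,\qquad s=r^2.
\]

\subsection{Definitions}
Partition each coordinate range $[d]$ into intervals of at least $h$ integers. The products of these intervals are the \emph{cells}. An image $u$ is \emph{rectilinear} if it is constant on the cells of some such partition.

Each face of a cell has a \emph{sign}. It is $+1$ if $u$ is larger on the cell than on the neighbouring cell across the face, and $-1$ if it is smaller. It is $0$ if the values agree or there is no neighbour. A corner voxel of a cell lies on $D$ faces. It is a \emph{peak} if all of them have sign $+1$, and a \emph{pit} if all of them have sign $-1$.

\begin{definition}
A rectilinear image is \emph{admissible} if every peak $z$ and every pit $z'$ satisfy
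\[
\min_{t\in\Z}\|z-z'-t\mathbf 1\|_\infty\ge\Delta.
\]
\end{definition}

\subsection{Uniqueness Result}

\begin{theorem}\label{thm:exact}
With probability at least $1-C\veps^{-1}\lambda d^{-1/200}$, every admissible rectilinear image $u$ is the unique solution of \eqref{eq:LP} with $b=Au$.
\end{theorem}

The event is the same for all partitions, so the cosupport is unknown. If $u\ge0$, the conclusion carries over to the program with the constraint $\hat u\ge0$.

\begin{remark}
Some condition on the corners is necessary. Slightly lowering a peak, or slightly raising a pit, leaves $\TV$ unchanged. If a peak and a pit lie on the same ray, the two changes can be balanced so that $Au$ is unchanged too. Uniqueness then fails for every choice of the weights.
\end{remark}

\begin{remark}
Take intervals of length between $h$ and $3h$. Let $u$ be positive on the cells all of whose indices are even, and zero elsewhere. There are no pits, so $u$ is admissible. Its gradient has of order $d^{D-1+1/20}$ nonzero entries, while $m\le(2d)^{D-1}$.
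\end{remark}

\subsection{Descent Directions}
We may assume that $d$ is large, since otherwise the probability bound is void. Throughout this subsection $u$ is rectilinear and
\begin{equation}\label{eq:descent}
\TV(u+v)\le\TV(u).
\end{equation}

A \emph{fiber} is the intersection of a cell with an axis-parallel grid line. In the middle third of each fiber choose a voxel where $|v|$ is smallest. It splits the fiber into two \emph{half-fibers}, both containing that voxel. Write a half-fiber as $H=(x^1,\dots,x^p)$, where $x^1$ lies on a face of the cell, and let $\tau_H$ be the sign of that face. Note that $p\ge h/3>s$. Put $f_j=v(x^j)$, $f_{p+1}=0$, and
\[
t_j=\sum_{i=j}^p|f_i-f_{i+1}|,\qquad\beta(H)=t_1+\tau_Hf_1,\qquad\beta=\sum_H\beta(H).
\]

\begin{lemma}\label{lem:fiber}
We have $\beta(H)\ge0$ and $\beta\le C\|v\|_1/h$. For $1\le j\le p$,
\begin{equation}\label{eq:tail}
|f_j|\le t_j\le\beta(H)+\frac1j\sum_{i\le j}|f_i|.
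\end{equation}
Moreover, $f_j\le\beta(H)$ if $\tau_H\ge0$, and $f_j\ge-\beta(H)$ if $\tau_H\le0$.
\end{lemma}

\begin{proof}
On an edge $\{x,y\}$ between two cells, passing from $u$ to $u+v$ changes the absolute difference by at least $\sign(u(x)-u(y))(v(x)-v(y))$. On an edge inside a cell, the change is $|v(x)-v(y)|$. Summing and using \eqref{eq:descent} gives $\sum_H(\beta(H)-|f_p|)\le0$. By the choice of $x^p$, we have $|f_p|\le4\|v_\ell\|_1/h$, where $\ell$ is the fiber containing $H$. This bounds $\beta$.

Next, $\beta(H)=\sum_i\big(|f_i-f_{i+1}|+\tau_H(f_i-f_{i+1})\big)$ is a sum of nonnegative terms. Dropping the first terms gives $\beta(H)\ge t_i+\tau_Hf_i\ge0$ for every $i$. The remaining claims follow from this, from $t_i\ge|f_i|$, and from $t_j\le t_i$ for $i\le j$.
\end{proof}

For a fiber $\ell$ and $1\le j\le s$, let $\ell^{(j)}$ be $\ell$ with $j$ voxels removed at each end. By \eqref{eq:tail}, the one-dimensional variation of $v$ on $\ell^{(j)}$, extended by zero, is at most
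\begin{equation}\label{eq:inner}
2\sum_{H\subset\ell}\beta(H)+\frac2j\|v_{\ell\setminus\ell^{(j)}}\|_1.
\end{equation}

For a corner $z$, let $Z_z$ be the set of voxels $x$ of its cell with $\|x-z\|_\infty<s$. Let $Z=\bigcup_zZ_z$. The next lemma is deterministic: it uses only that the weights lie in $[1/2,3/2]$.

\begin{lemma}\label{lem:corner}
If $u$ is admissible and $Av=0$, then $\|v_Z\|_1\le C_1d^{-3/100}\|v\|_*$ with an absolute constant $C_1$.
\end{lemma}

\begin{proof}
For each voxel $x$ and axis $i$, choose a half-fiber $H_i(x)$ through $x$ parallel to that axis. The $D$ faces on which these start meet in a corner $z(x)$. The position of $x$ in $H_i(x)$ is $|x_i-z_i(x)|+1$, and $z(x)=z$ for $x\in Z_z$. Put
\[
\mu(x)=\sum_{i=1}^D\Big(\beta(H_i(x))+\frac2\Delta\|v_{H_i(x)}\|_1\Big).
\]
If $z(x)$ is not a pit, one of the signs $\tau_{H_i(x)}$ is nonnegative, so $v(x)\le\mu(x)$ by Lemma~\ref{lem:fiber}. Likewise $v(x)\ge-\mu(x)$ if $z(x)$ is not a peak. By \eqref{eq:tail}, both inequalities hold if $\|x-z(x)\|_\infty\ge\Delta/2$. Finally, if a set $X$ meets every axis-parallel line in at most $4s$ voxels, then
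\begin{equation}\label{eq:thin}
\sum_{x\in X}\mu(x)\le4s\Big(\beta+\frac{4D}{\Delta}\|v\|_1\Big)\le\frac{Cs}{\Delta}\|v\|_1.
\end{equation}

We claim that $\|v_{Z_z}\|_1\le Cs\|v\|_1/\Delta$ for every corner $z$. If $z$ is neither a peak nor a pit, then $|v|\le\mu$ on $Z_z$ and \eqref{eq:thin} applies.

If $z$ is a peak, let $X$ be the union of the rays meeting $Z_z$. It meets every axis-parallel line in at most $4s$ voxels. By admissibility, every $x\in X$ has distance at least $\Delta-s\ge\Delta/2$ from every pit. Thus $v\le\mu$ on $X$, whatever the type of $z(x)$. The ray sums vanish and the weights lie in $[1/2,3/2]$, so the positive and negative parts of $v$ satisfy $\sum_Xv^-\le3\sum_Xv^+$. Hence $\|v_X\|_1\le4\sum_X\mu$, and \eqref{eq:thin} applies again. Pits are treated symmetrically.

There are at most $(2d/h)^D\le8d^{3/20}$ corners. With \eqref{eq:CS} we obtain
\[
\|v_Z\|_1\le Cd^{3/20+3/25+1/2-4/5}\|v\|_*=Cd^{-3/100}\|v\|_*.\qedhere
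\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Let $T$ be the set of all $v$ with $\|v\|_*\le1$ for which there is a rectilinear $u$, with some partition, such that \eqref{eq:descent} holds and $\|v_Z\|_1\le C_1d^{-3/100}$. This set is deterministic and contains $0$.

Suppose that uniqueness fails for some admissible $u$. Then there is $v\ne0$ with $Av=0$ and \eqref{eq:descent}. Rescaling $u$ and $v$ together, we may assume $\|v\|_*=1$. By Lemma~\ref{lem:corner}, $v\in T$. By Lemma~\ref{lem:sym}(a), $W_T\ge\veps/5$. In view of Markov's inequality and Lemma~\ref{lem:sym}(b), it suffices to prove
\begin{equation}\label{eq:goal}
\E\sup_{v\in T}\la g,v\ra\le C\lambda d^{-1/200}.
\end{equation}

We need three properties of the field \eqref{eq:g}. First, $|g|\le3/2$. Second, $\E\|g\|_G\le C\lambda$ by Lemma~\ref{lem:sym}(c). Third, let $B(g)$ be the maximum of $|\sum_{x\in I}g(x)|$ over all axis-parallel segments $I\subset V$ with at most $2s$ voxels. The voxels of such a segment lie on distinct rays. So, given $\xi$, the sum combines at most $2s$ independent signs with coefficients of modulus at most $3$. Hoeffding's inequality and a union bound give $\E B(g)\le Cr\sqrt{\log d}$.

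Now fix $v\in T$ and its partition. By Lemma~\ref{lem:fiber} and \eqref{eq:CS}, $\beta\le Cd^{-9/20}$. Let $\Gamma$ be the set of voxels that are among the first $r$ or last $r$ voxels of at least one of their fibers. Along a diagonal ray each coordinate takes each value at most once, so a ray has at most $2Drd/h$ voxels in $\Gamma$. By \eqref{eq:CS},
\begin{equation}\label{eq:layer}
\frac{\|v_\Gamma\|_1}{r}\le\sqrt{\frac{6d}{hr}}\le Cd^{-1/200}.
\end{equation}
We split $\la g,v\ra$ over $V\setminus\Gamma$, $\Gamma\setminus Z$ and $\Gamma\cap Z$.

\emph{The interiors of the cells.} A fiber $\ell$ meets $V\setminus\Gamma$ either in $\ell^{(r)}$ or not at all. By \eqref{eq:inner} and \eqref{eq:layer},
\[
\la g,v_{V\setminus\Gamma}\ra\le\|g\|_G\TV_0(v_{V\setminus\Gamma})\le\|g\|_G\Big(2\beta+\frac{2D}r\|v_\Gamma\|_1\Big)\le C\|g\|_G\,d^{-1/200}.
\]

\emph{The boundary layers.} Assign to $x\in\Gamma\setminus Z$ the first axis whose fiber $\ell$ through $x$ satisfies $x\in\ell^{(s)}$. Then $x$ belongs to $\Gamma$ because of another coordinate, so $\ell\subset\Gamma$. Moreover, all voxels of $\ell^{(s)}$ are assigned the same axis. Thus $\Gamma\setminus Z$ is a disjoint union of segments $\ell^{(s)}$ with $\ell\subset\Gamma$.

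Cut these segments into pieces $P$ of between $s$ and $2s$ voxels. Summation by parts, starting from a voxel of $P$ where $|v|$ is smallest, gives
\[
|\la g,v_P\ra|\le B(g)\big(\operatorname{var}_P(v)+\|v_P\|_1/s\big),
\]
where $\operatorname{var}_P$ is the variation along $P$. Summing, and using \eqref{eq:inner} with $j=s$ and \eqref{eq:layer},
\[
\la g,v_{\Gamma\setminus Z}\ra\le CB(g)\Big(\beta+\frac{\|v_\Gamma\|_1}{s}\Big)\le C\,\frac{B(g)}r\,d^{-1/200}.
\]

\emph{The corners.} By the definition of $T$, $\la g,v_{\Gamma\cap Z}\ra\le\frac32C_1d^{-3/100}$.

The three bounds depend neither on $v$ nor on the partition. Taking expectations proves \eqref{eq:goal}.\qed

\section{Phase Transition}\label{sec:phase}

\subsection{Set-Up}
Let $\mathcal B=\{u\in[0,1]^V:\TV(u)\le d^{D-1}\}$. The minimax error of a matrix $A$ is
\[
\err(A)=\inf_\Phi\sup_{u\in\mathcal B}\frac{\|\Phi(Au)-u\|_1}{n},
\]
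where $\Phi$ ranges over all maps from data to images. If
\begin{equation}\label{eq:ghost}
Av=0,\qquad\|v\|_\infty\le\tfrac12,\qquad\TV(v)\le d^{D-1},
\end{equation}
then the images $\frac12\pm v$ lie in $\mathcal B$ and have the same data. Hence $\err(A)\ge\|v\|_1/n$. For comparison we first record two classical constructions of such vectors.

\begin{proposition}\label{prop:classical}
\textup{(a)} For $\veps=0$ and a fixed finite set of projections along digital lines of rational slopes, $\err(A)$ is bounded away from zero as $d\to\infty$.

\textup{(b)} If $D=2$, every real matrix with $1\le m\le n/8$ rows has $\err(A)\ge cm^{-1/2}$.
\end{proposition}

\begin{proof}
(a) Each digital line of the $i$th projection is invariant under a fixed nonzero integer translation $p_i$. Apply the difference operators with steps $qp_1,\dots,qp_N$ to the indicator of a cube of side $q$, where $q$ is proportional to $d$ and so small that the result $v$ is supported in $V$. Then $Av=0$, and $v$ is a nonzero integer combination of indicators of disjoint cubes of side $q$. Thus $\|v\|_1\ge q^D$, $\|v\|_\infty\le2^N$ and $\TV(v)\le2^{N+1}Dq^{D-1}$. Rescale to obtain \eqref{eq:ghost}.

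(b) Split $V$ into $q\times q$ nearly equal rectangles, $q=\lceil\sqrt{2m}\rceil$. The nullspace vectors that are constant on each rectangle and bounded by $1$ form a polytope. A vertex $v$ of it equals $\pm1$ on at least $q^2-m\ge q^2/2$ rectangles. So $\|v\|_1\ge n/8$, and $v/(4q)$ satisfies \eqref{eq:ghost}.
\end{proof}

For $D=2$ and fixed $\veps$, Theorem~\ref{thm:approx} gives $\err(A)=O(\lambda m^{-1/2})$ for every $N$. By (b), for $m\le n/8$ perturbed projections are therefore within a factor $O(\lambda)$ of the best of all systems of $m$ linear measurements.

\subsection{The Sharp Rate}

\begin{theorem}\label{thm:lower}
Let $A$ consist of one axis-parallel projection, with any $\veps=\veps(d)\in(0,1/2]$. With probability tending to one as $d\to\infty$,
\[
c\min\Big\{1,\frac{\veps^{-1}}{\sqrt d}\Big\}\le\err(A)\le C\min\Big\{1,\frac{\veps^{-1}+\log^{3/4}d}{\sqrt d}\Big\},
\]
and for $D=2$ also $\err(A)\ge c\,d^{-1/2}\log^{3/4}d$. In particular, $\err(A)\to0$ in probability if and only if $\veps\sqrt d\to\infty$.
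\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:approx} if $K\le\sqrt d$, and is trivial otherwise.

Let the rays be parallel to the first axis. Let $f$ equal $1$ on the first $\lfloor d/2\rfloor$ voxels of each ray, $-1$ on the next $\lfloor d/2\rfloor$, and $0$ on a remaining voxel. Then $\TV(f)\le3d^{D-1}$ and $\|f\|_1\ge2n/3$. Moreover $Af=\veps S$, where the $S_\rho$ are independent and centered, with $|S_\rho|\le d$ and $\E S_\rho^2\le d/3$. Suppose that for some $\delta\le1/8$ we find $w$ with
\begin{equation}\label{eq:corr}
Aw=\delta\veps S,\qquad\|w\|_\infty\le\tfrac14,\qquad\TV(w)\le\tfrac12d^{D-1},\qquad\|w\|_1\le\tfrac13\delta n.
\end{equation}
Then $v=\delta f-w$ satisfies \eqref{eq:ghost}, and $\err(A)\ge\delta/3$.

\emph{Step 1: the term $\veps^{-1}$.} Take $\delta=\frac1{24}\min\{1,(\veps\sqrt d)^{-1}\}$. On each ray let $w$ be constant on the first $\lceil8\delta\veps|S_\rho|\rceil$ voxels and zero elsewhere, with the constant determined by $Aw=\delta\veps S$. Then $\|w\|_\infty\le1/4$, $\|w\|_1\le2\delta\veps\|S\|_1$ and $\TV(w)\le6\|w\|_1$. By Chebyshev's inequality, $\|S\|_1\le d^{D-1/2}$ with probability tending to one. This gives \eqref{eq:corr} for large $d$.

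It remains to treat $D=2$ and $\veps\ge1/\lambda$. We correct the ray sums at a lower cost by using many adapted sets of small amplitude. Put $q=\lfloor d^{1/22}\rfloor$ and $R=q^5$. Consider a strip of $R$ consecutive rays, divided into $q$ groups of $q^4$ consecutive rays. Write $p\in\R^R$ accordingly as $(p^1,\dots,p^q)$, and put $|p|=\sum_j\|p^j\|_2$. The strip contains $J=\lfloor d/R\rfloor$ disjoint squares $Q$ of side $R$. Define
\[
F_Q(p)=\sup\{\la p,Aw\ra:\ w\text{ supported in }Q,\ \TV_0(w)\le1\}.
\]
This is a seminorm, and $F_Q(p)\le2\sqrt R\,|p|$ by \eqref{eq:basic}.

\emph{Step 2: one square.} We claim that for large $d$
\begin{equation}\label{eq:square}
\E F_Q(p)\ge\omega|p|,\qquad\omega=c_1\veps\lambda q^{-3},
\end{equation}
with an absolute constant $c_1>0$. Since $\xi$ is symmetric, dropping the unperturbed part of $A$ does not increase the expectation. Restrict $w$ to be constant on each of the $q^2$ subsquares of side $q^4$. This gives
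\[
\E F_Q(p)\ge\veps q^{-4}\,\E\|X\|_G,
\]
where the norm is taken on $[q]^2$ and $X_{ij}$ is the sum of $p_\rho\xi_{\rho,x}$ over subsquare $(i,j)$. These sums are independent, with standard deviations $a_j=q^2\|p^j\|_2/\sqrt3$.

By the mean central limit theorem \cite[Thm.~1.1]{Gol}, a sum of independent centered variables $U_k$ is within $L^1$-Wasserstein distance $\sum\E|U_k|^3/\sum\E U_k^2$ of the centered Gaussian with the same variance. So we can couple $X$ with a standard Gaussian field $\zeta$ such that $\E|X_{ij}-a_j\zeta_{ij}|\le\|p^j\|_2$. As $\|\cdot\|_G\le\|\cdot\|_1$,
\[
\E\|X\|_G\ge\E\|(a_j\zeta_{ij})\|_G-q|p|.
\]

Let $\TV'$ be the variation on $[q]^2$ with zero extension in $i$ and periodic boundary conditions in $j$. Then $\TV'\le\TV_0\le2\TV'$. For the second inequality, apply $|f_1|+|f_q|\le\TV(f)+2\|f\|_1/q$ in the variable $j$, and note that $2\|w\|_1/q$ is at most the variation of $w$ in $i$. The expected dual norm of $(a_j\zeta_{ij})$ with respect to $\TV'$ is convex in $a$ and invariant under cyclic shifts of $a$. Averaging over the shifts and using Theorem~\ref{thm:DW},
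\[
\E\|(a_j\zeta_{ij})\|_G\ge\frac{1}{2q}\sum_ja_j\,\E\|\zeta\|_G\ge c\lambda q|p|.
\]
Since $\lambda\to\infty$, this proves \eqref{eq:square}.

\emph{Step 3: one strip.} Let $F=J^{-1}\sum_QF_Q$. The $F_Q$ are independent, and $\omega\ge c_1q^{-3}$. For fixed $p$ with $|p|=1$, Hoeffding's inequality gives
\[
\mathbb P\big(F(p)<3\omega/4\big)\le\exp(-cJ\omega^2/R)\le\exp(-cq^6).
\]
The sphere $\{|p|=1\}$ has a net of mesh $\omega/(8\sqrt R)$ with at most $\exp(Cq^5\log q)$ points. Hence, with probability at least $1-\exp(-cq^6)$, we have $F(p)\ge\omega|p|/2$ for all $p$.

Now $F$ is the support function of $A\mathcal W$, where $\mathcal W$ is the compact convex set of averages $J^{-1}\sum_Qw^Q$ with $w^Q$ supported in $Q$ and $\TV_0(w^Q)\le1$. Therefore
\begin{equation}\label{eq:onto}
A\mathcal W\supset\{y\in\R^R:\max_j\|y^j\|_2\le\omega/2\}.
\end{equation}
By \eqref{eq:basic}, every $w\in\mathcal W$ satisfies $\TV_0(w)\le1$, $\|w\|_\infty\le1/J$ and $\|w\|_1\le R$.

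\emph{Step 4: conclusion.} Cover $V$ by at most $2d/R$ strips, of which only the last two may overlap. With probability tending to one, \eqref{eq:onto} holds for all strips. By \eqref{eq:conc}, so does the bound $\|S^j\|_2\le q^2\sqrt d$ for all groups, because this norm is $\sqrt d$-Lipschitz in $\xi$ and has mean at most $q^2\sqrt{d/3}$.

Take $\delta=c_1\lambda/(8\sqrt d)$. Then $\|\delta\veps S^j\|_2\le(R/4)(\omega/2)$. So on each strip the data $\delta\veps S$ are produced by an element of $(R/4)\mathcal W$; on the last strip we prescribe zero on the rays already treated. The sum $w$ of these elements satisfies $Aw=\delta\veps S$ and
\[
\TV(w)\le d/2,\qquad\|w\|_\infty\le R/(2J)=o(1),\qquad\|w\|_1\le dR/2=o(\delta n).
\]
Thus \eqref{eq:corr} holds, and $\err(A)\ge c\lambda/\sqrt d$.
\end{proof}

\subsection{Discussion}
\begin{itemize}
\item The effect is governed by $\veps\sqrt d$. The experiments of \cite{DPSS} have $\veps=0.1$ and $d\le180$, so $\veps\sqrt d<1.35$, and they test exact recovery of curved bodies. Their findings do not conflict with our theorems.
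\item The weights must be known and must be those that generated the data. For one projection, \eqref{eq:approx} tolerates an average noise of $o(\veps\sqrt d)$ per ray, whereas ray sums are typically of order $d$.
\item For the same reason, a simulation that uses one randomly perturbed matrix both to generate and to invert the data can recover depth information that true line integrals do not contain.
\item The results are asymptotic. We have not optimized the constants or the exponents in Section~\ref{sec:exact}, and the probability bound of Theorem~\ref{thm:exact} is informative only for very large $d$.
\end{itemize}

\section{Conclusion}
A small known random perturbation of the weights lets TV minimization recover images of bounded variation approximately from one projection. For an axis-parallel projection in 2D, the rate is the best possible for these data. For admissible rectilinear bodies, recovery from one diagonal projection is exact. For curved bodies, our exact recovery result (Corollary~\ref{cor:convex}) uses a polylogarithmic number of projections. Whether a number of perturbed projections independent of $d$ suffices for them remains open.

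\end{document}
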